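# Limits on the flatness of wide minima in two-layer machines storing Gaussian patterns

Claude

*Autonomous unpublished manuscript*

**Abstract.** Baldassi, Pittorino and Zecchina predicted that committee machines storing random patterns have wide flat minima, and that parity machines with many hidden units have none. We ask how much flatter the minima could be made by redesigning the device. We consider tree-like and fully connected machines with $K$ normalized hidden units, $N$ weights and an arbitrary fixed decoder. They store $\alpha N$ Gaussian patterns with random labels, and $N\to\infty$ at fixed $K$. Let $\mathscr V(q)$ be the largest normalized local entropy at overlap $q$, and put $\Gamma=[(1-q)(4^\alpha-1)]^{-1}$ and $\Lambda=1+|\ln\alpha|$. We prove that $\mathscr V\le-e^{-C\Lambda(1+\Gamma)}$, with a constant that depends neither on $K$ nor on the decoder. For $q\ge1/2$ and $\Gamma\ge C\Lambda$, a parity machine whose width is matched to the load has $\mathscr V\ge-e^{-c\Gamma}$, so the exponent is optimal up to a factor $O(\Lambda)$. For tree-like machines the exponent is at most $(1+o(1))/(2\alpha(1-q))$ as $q\to1$, and for $\alpha<1$ the perceptron attains this up to a factor $1-\alpha$. Finally, trees of sign units with a transitive noise-sensitive decoder lose all wide flat minima as $K\to\infty$. This includes networks made only of threshold units.

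## I. Introduction

The weight configurations that fit a training set can differ greatly in how well they tolerate perturbations. Flat minima have long been associated with short descriptions and good generalization (Hinton and van Camp, 1993; Hochreiter and Schmidhuber, 1997). In statistical physics, flatness is measured by the local entropy, the log-volume of the solutions near a reference configuration (Baldassi et al., 2015).

Baldassi, Pittorino and Zecchina (2020), hereafter BPZ, computed this quantity by the replica method for two-layer networks with continuous weights. In the committee machine, the normalized local entropy approaches zero at small distances, which signals wide flat minima (WFM). In the parity machine with many hidden units it stays at $-\alpha\ln2$. BPZ attributed the difference to the threshold-sum form of the neurons, and noted that there was no general way to compare the curves of different models. Later replica studies treated other activations (Baldassi, Malatesta and Zecchina, 2019), margins (Baldassi et al., 2021) and Hessian spectra (Annesi, Straziota and Malatesta, 2026).

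Here we bound the curves of all two-layer designs at once. The only earlier bound of this generality that we know is the counting bound (2) below. It is vacuous at the small distances where WFM appear. In particular, it allows a decoder to use many hidden units as an error-correcting code, and so to push the normalized local entropy to zero at a fixed distance.

Our results hold for Gaussian patterns, with the number of weights sent to infinity at a fixed number $K$ of hidden units.

(i) No choice of $K$, activation and decoder pushes the normalized local entropy to zero. We give an explicit gap at every load and every distance.

(ii) At small distances the exponent of this gap is optimal, up to a factor logarithmic in the load. The example that shows this is a parity machine.

(iii) For tree-like machines we find the leading constant of the exponent at small distance and low load. It is that of the perceptron.

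(iv) For trees of sign units, every transitive noise-sensitive decoder destroys WFM as $K\to\infty$. This proves the upper-bound half of the BPZ prediction for parity. It also applies to iterated majority, so threshold units do not guarantee WFM.

The closest rigorous work is that of Montanari and Zhou (2022), who bound the possible distributions of low-dimensional projections of Gaussian data. Their Wasserstein bounds are on the scale $\alpha^{-1/2}$ and are exact for one unit. Stojnic (2023) bounds the capacity of tree-like machines by Gaussian comparison, and Bubeck and Sellke (2021) bound robustness to input perturbations in terms of the parameter count. These results concern single configurations. We also need to control exponentially small volumes uniformly in $K$, and to reach the much smaller scale $2^{-\alpha}$.

## II. Two-layer machines cannot be made arbitrarily flat

### A. The devices

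The input coordinates are divided into disjoint receptive fields of size $D$. Each of the $K$ hidden units is attached to one field and has a weight vector $w_k$ of norm one, supported on that field. The machine is *tree-like* if the units have distinct fields, and *fully connected* if they all share one. Intermediate cases are allowed.

Let $W$ be the matrix with rows $w_k$. There are $N=KD$ weights. The output on a pattern $\xi$ is $f(W\xi)$, where the *decoder* $f:\mathbb R^K\to\{\pm1\}$ is any fixed Borel function. It includes the activation functions and any further fixed layers. The committee machine has $f(x)=\operatorname{sign}\sum_k\operatorname{sign}x_k$, and the parity machine has $f(x)=\prod_k\operatorname{sign}x_k$.

The training set consists of $M=\lfloor\alpha N\rfloor$ standard Gaussian patterns $\xi^\mu$ and uniform labels $\sigma^\mu=\pm1$, all independent. BPZ use binary patterns, but their replica calculation involves only the first two moments. Our proofs need Gaussian patterns. A *solution* is a $W$ with $f(W\xi^\mu)=\sigma^\mu$ for all $\mu$.

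"With high probability" (w.h.p.) refers to $D\to\infty$ with everything else fixed. The letters $c,C$ denote positive absolute constants, and $\Phi$ is the standard normal distribution function.

### B. Local entropy

Let $\mathrm{Vol}$ be the uniform probability measure on the product of the $K$ spheres. For $0<q<1$, define the neighborhood

$$\mathcal B(\tilde W,q)=\Big\{W:\ \frac1K\sum_k(w_k\cdot\tilde w_k)^2\ge q\Big\}$$

and the *maximal normalized local entropy*

$$\mathscr V(q)=\sup_{\tilde W}\frac1N\ln\frac{\mathrm{Vol}\{\text{solutions in }\mathcal B(\tilde W,q)\}}{\mathrm{Vol}\,\mathcal B(\tilde W,q)}\le0. \tag{1}$$

The set $\mathcal B$ contains the Euclidean ball $\{\sum_kw_k\cdot\tilde w_k\ge K\sqrt q\}$, which contains the product of caps $\{w_k\cdot\tilde w_k\ge\sqrt q\ \forall k\}$. All three have volume $(1-q)^{N/2}e^{o(N)}$. We prove upper bounds on the largest set and lower bounds on the smallest, so the results hold for all three choices.

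Two random points of the product of caps have overlap close to $q$. Thus $q$ corresponds to the overlap $q_1$ between the real replicas of BPZ. Appendix A4 shows that our upper bounds also hold for their replicated definition.

The expected volume of all solutions is $2^{-M}$. By Markov's inequality, w.h.p.

$$\mathscr V(q)\le-\alpha\ln2-\tfrac12\ln(1-q)+o(1). \tag{2}$$

This says nothing once $1-q\le4^{-\alpha}$. To describe that range we use

$$\Gamma=\frac1{(1-q)(4^\alpha-1)},\qquad\Lambda=1+|\ln\alpha|.$$

### C. A bound common to all machines

**Theorem 1.** *For every $\alpha>0$, every $q\in(0,1)$ and every machine of Section II A, w.h.p.*

$$\mathscr V(q)\le-\exp\big[-C\Lambda(1+\Gamma)\big].$$

It would not suffice to show that a typical perturbation causes errors. The solutions counted in (1) may be exponentially rare, and they can freeze $o(K)$ units at negligible cost. Appendix A therefore samples many real replicas among these solutions and reveals them one at a time. This converts a large local entropy into a statement about one pattern: its label can be recovered from its preactivations after Gaussian noise is added.

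Appendix B shows that such a recovery must sometimes fail. We diffuse the preactivations until a counting argument forces the two label classes to overlap. The distance traveled is controlled by the entropy dissipated, with no dependence on $K$. Hence parts of the two classes were already close before the diffusion.

### D. The parity machine nearly attains the bound

**Theorem 2.** *There is an absolute constant $K_0$ with the following property. Take the tree-like parity machine with*

$$K=1\quad(\alpha\le1/2),\qquad K=\lceil K_02^\alpha/\alpha\rceil\quad(\alpha>1/2).$$

*If $q\ge1/2$ and $\Gamma\ge C\Lambda$, then w.h.p. $\mathscr V(q)\ge-e^{-c\Gamma}$.*

In this range, the best value of $\ln(1/|\mathscr V|)$ over all two-layer machines therefore lies between $c\Gamma$ and $C\Lambda\Gamma$. At fixed load its order is exactly $1/(1-q)$. At high load, each additional pattern per weight halves the distance $\sqrt{1-q}$ at which a given flatness is attainable, up to the logarithmic factor.

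Apart from a factor $q$, the parameter $\Gamma$ is the normalized signal-to-noise ratio of a Gaussian channel carrying $\alpha$ bits per use. An error probability $e^{-\Theta(\Gamma)}$ is characteristic of *uncoded* transmission (Forney and Ungerboeck, 1998). In this language, adding hidden units gives only a bounded coding gain at fixed load.

Theorem 2 is consistent with the BPZ calculation, which sends $K$ to infinity at fixed load. It shows that the absence of WFM there comes from having too many hidden units for the load. The proof is in Appendix C.

### E. At low load the perceptron is nearly the flattest tree

**Theorem 3.** *For all $\alpha,\varepsilon>0$ there is $q_0<1$ such that the following holds for each $q\in(q_0,1)$. Every tree-like machine satisfies, w.h.p.,*

$$\mathscr V(q)\le-\exp\Big[-\frac{1+\varepsilon}{2\alpha(1-q)}\Big].$$

*If $\alpha<1$, the perceptron satisfies, w.h.p.,*

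$$\mathscr V(q)\ge-\exp\Big[-\frac{1-\alpha-\varepsilon}{2\alpha(1-q)}\Big].$$

The number $q_0$ depends neither on $K$ nor on the decoder. The two constants agree to leading order as $\alpha\to0$. The lower bound is proved in Appendix C and the upper bound in Appendix D.

## III. Threshold units do not guarantee wide flat minima

Consider now tree-like machines with decoder $F_K(\operatorname{sign}x_1,\dots,\operatorname{sign}x_K)$, where $F_K:\{\pm1\}^K\to\{\pm1\}$. Call $F_K$ *transitive* if it is invariant under a transitive group of permutations of its arguments. Call the sequence *noise sensitive* if its Fourier coefficients satisfy

$$\sum_{S\subseteq\{1,\dots,K\}}\hat F_K(S)^2r^{|S|}\longrightarrow0\qquad\text{for every }r\in(0,1). \tag{3}$$

This is the notion of Benjamini, Kalai and Schramm (1999), for asymptotically balanced functions.

**Theorem 4.** *Let $(F_K)$ be transitive and noise sensitive. Fix $\alpha,\varepsilon>0$ and $q_0<1$. For all sufficiently large $K$ and each $q\le q_0$, w.h.p.*

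$$\mathscr V(q)\le-\alpha\ln2+\varepsilon.$$

Thus, to exponential order and as $K\to\infty$, no neighborhood of fixed radius has a density of solutions above the expected global density $2^{-M}$. The proof is in Appendix E.

For parity, the sum in (3) is $r^K$. For the ternary tree of majority gates with $K=3^n$ leaves, it is the $n$-th iterate of $r\mapsto(3r+r^3)/4$, which also tends to zero. Both functions are transitive. Every unit of the second network is a thresholded sum, and yet its WFM disappear as $K$ grows.

## Conclusions and future directions

We have bounded the local entropy curves of all two-layer machines storing Gaussian patterns, uniformly in the width and the decoder. At small distances, the perceptron and the parity machine come within a factor $O(1+|\ln\alpha|)$ of the best possible exponent.

We do not know whether this factor is necessary. The proofs do not cover binary patterns, a number of hidden units comparable to the input dimension, or several extensive trainable layers. Theorem 4 is an upper bound only. At high load, Theorem 2 establishes existence and provides no learning algorithm.

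## Appendix A: From the local entropy to a single pattern

### 1. Preliminaries

Let $w$ be uniform on the unit sphere of $\mathbb R^D$, and let $E$ be a subspace of dimension $r$, with $1\le r\le R$ and $R$ fixed. Then $\operatorname{dist}(w,E)^2$ has law $\mathrm{Beta}(\frac{D-r}2,\frac r2)$, so

$$\mathbb E\operatorname{dist}(w,E)^{-(D-R-2)}\le D^{O(1)}. \tag{A1}$$

On $\mathcal B(\tilde W,q)$ we have $\prod_k(1-(w_k\cdot\tilde w_k)^2)\le(1-q)^K$. So (A1) and Markov's inequality give $\mathrm{Vol}\,\mathcal B\le(1-q)^{N/2}e^{o(N)}$. The product of caps gives the matching lower bound.

We write $\mathrm{KL}$ for relative entropy. Data processing gives, for any event $E$,

$$P(E)\le\frac{\mathrm{KL}(P\|Q)+\ln2}{\ln(1/Q(E))}. \tag{A2}$$

Let $\nu$ be the law of one fresh labeled pattern. Below, the training set $\mathcal D$ may have a law other than $\nu^M$, and $(\xi,\sigma)$ denotes a uniformly chosen element of it. The next lemma is the individual-sample information bound (see Bu, Zou and Veeravalli, 2020).

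**Lemma 1.** *If $\mathrm{KL}(\mathrm{law}(\mathcal D,Y)\|\nu^M\otimes\pi)\le J$ for some probability measure $\pi$, then*

$$\mathrm{KL}\big(\mathrm{law}(\xi,\sigma,Y)\,\|\,\nu\otimes\mathrm{law}(Y)\big)\le J/M.$$

*Proof.* The chain rule gives $\mathbb E\,\mathrm{KL}(\mathrm{law}(\mathcal D|Y)\|\nu^M)\le J$. Relative entropy with respect to a product measure is at least the sum of the relative entropies of the marginals. Convexity finishes the proof. ∎

### 2. The entropy of smoothed preactivations

For a random vector $U\in\mathbb R^K$ and $s\in(0,1]^K$, put

$$X^s_i=\sqrt{1-s_i}\,U_i+\sqrt{s_i}\,g_i,$$

where $g$ is an independent standard Gaussian vector.

**Lemma 2.** *Suppose $\mathcal D$ has density at most $D^{O(1)}$ with respect to $\nu^M$. Let $V$ be a random matrix, which may depend on $\mathcal D$, with orthonormal rows $v_i$ supported on the respective fields. Then $(V\xi,\sigma)$ is tight. Every weak limit $(U,\sigma)$ satisfies, for all $s\in(0,1]^K$,*

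$$\mathrm{KL}\big(\mathrm{law}(X^s,\sigma)\,\|\,\mathcal N(0,I_K)\otimes\mathrm{unif}\big)\le\frac1{2\alpha K}\sum_i\ln\frac1{s_i}. \tag{A3}$$

*Proof.* Under $\nu^M$, two events fail with probability exponentially small in $D$. The pattern matrix has operator norm $O(\sqrt M)$, and the restriction of every pattern to every field has squared norm within $\eta D$ of $D$, for any fixed $\eta>0$. Both events therefore hold w.h.p. for $\mathcal D$. The first gives tightness.

Let $\hat V$ have rows $\hat v_i=\sqrt{1-s_i}\,v_i+\sqrt{s_i}\,z_i$, where the $z_i$ are independent $\mathcal N(0,I_D/D)$ vectors on the respective fields. Let $\pi$ be the law of $(z_i)$. Given $\mathcal D$ and $V$, row $i$ has relative entropy $\frac D2\ln(1/s_i)$ with respect to the law of $z_i$. Hence

$$\mathrm{KL}\big(\mathrm{law}(\mathcal D,\hat V)\|\nu^M\otimes\pi\big)\le O(\ln D)+\frac D2\sum_i\ln\frac1{s_i}. \tag{A4}$$

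Apply Lemma 1 with $Y=\hat V$, and then data processing to $(\hat V\xi,\sigma)$. Under the true law this pair converges to $(X^s,\sigma)$. Under $\nu\otimes\mathrm{law}(\hat V)$ it converges to $\mathcal N(0,I_K)\otimes\mathrm{unif}$, because $\hat V\hat V^\top\to I_K$. Joint lower semicontinuity of relative entropy gives (A3). ∎

Taking $s=(1,\dots,1)$ shows that $\sigma$ is uniform in the limit.

### 3. Revealing real replicas one at a time

Let $\psi(x)=x-1-\ln x\ge0$. The use of many real replicas in the next proof follows BPZ, and is also close in spirit to Subag (2024).

**Proposition 3.** *Suppose $\mathbb P(\mathscr V(q)\ge-\delta_0)$ does not tend to zero, and let $\delta>\delta_0\ge0$. Then there are a limit $(U,\sigma)$ as in Lemma 2, a vector $s\in(0,1]^K$, a number $\theta\in[1-q,1)$ and an invertible matrix $A$ such that:*

*(a) $\mathbb P(f(AX^s)=\sigma)\ge e^{-\delta/\alpha}$.*

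*(b) $G=AA^\top$ has unit diagonal, and $\Sigma=A\operatorname{diag}(s)A^\top$ satisfies $\operatorname{tr}\psi(\Sigma/\theta)\le2\delta K$.*

*For tree-like machines one can take $A=I$.*

*Proof.* Fix $\delta_0<\delta_1<\delta_2<\delta$.

*Step 1: sampling.* Take a net of at most $(3/\eta)^N$ configurations that approximates every row within $\eta$. Put $q'=q-2\eta$ and $\theta=1-q'$. Every $\mathcal B(\tilde W,q)$ is contained in $\mathcal B(W^0,q')$ for some net point $W^0$.

Choose $\eta$ small. Then, along a subsequence and with probability at least some $p_0>0$, solutions fill a fraction at least $e^{-\delta_1N}$ of some $\mathcal B(W^0,q')$. Condition on this event and select such a $W^0$. Draw $W^1,\dots,W^y$ independently and uniformly from those solutions, and put $Y=(W^0,\dots,W^y)$.

Under the reference law $\pi$, let $W^0$ be uniform on the net, and let the other $W^a$ be independent and uniform on $\mathcal B(W^0,q')$. The density of $(\mathcal D,Y)$ with respect to $\nu^M\otimes\pi$ is at most $p_0^{-1}(3/\eta)^Ne^{y\delta_1N}$. For a large fixed $y$, Lemma 1 gives

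$$\mathbb E\,\mathrm{KL}\big(\mathrm{law}(\xi,\sigma\,|\,Y)\,\|\,\nu\big)\le y\delta_2/\alpha. \tag{A5}$$

*Step 2: the chain rule.* Given $Y$, reveal $(\sigma,W^0\xi)$, and then $W^1\xi,\dots,W^y\xi$ in order. Let $m^a$ be obtained by projecting the rows of $W^a$ on the span of all rows of $W^0,\dots,W^{a-1}$. Put $\Sigma^a=(W^a-m^a)(W^a-m^a)^\top$.

Under $\nu$, the conditional law of $W^a\xi$ is $\mathcal N(m^a\xi,\Sigma^a)$. Under the true law, $f(W^a\xi)=\sigma$ always. A measure supported on an event of reference probability $p$ has relative entropy at least $-\ln p$. By Jensen's inequality, the $a$-th term in the chain rule is therefore at least

$$-\ln\mathbb P\big(f(m^a\xi+(\Sigma^a)^{1/2}g)=\sigma\big).$$

By (A5), this probability is at least $e^{-\delta_2/\alpha}$ for some $a\ge1$. Fix that index and drop it from the notation. The matrix $G=WW^\top=mm^\top+\Sigma$ has unit diagonal.

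*Step 3: the residual covariance.* We have $\Sigma_{kk}\le1-(w_k\cdot w^0_k)^2$, so $\operatorname{tr}\Sigma\le K\theta$.

The determinant of $\Sigma$ is the product over $k$ of the squared distance from $w_k$ to the span of the earlier replicas and of $w_1,\dots,w_{k-1}$. Apply (A1) successively. Given the earlier replicas, the set where $\det\Sigma<(\theta e^{-2\delta})^K$ has volume at most $\theta^{N/2}e^{-\delta N+o(N)}$. But $W$ is uniform on a set of volume at least $\theta^{N/2}e^{-\delta_1N-o(N)}$. Hence w.h.p.

$$\operatorname{tr}\psi(\Sigma/\theta)=\operatorname{tr}\Sigma/\theta-K-\ln\det(\Sigma/\theta)\le2\delta K. \tag{A6}$$

*Step 4: the limit.* Both $G$ and $\Sigma$ are block diagonal, with one block per field. On the event (A6), diagonalize them simultaneously within each block:

$$G=AA^\top,\qquad\Sigma=A\operatorname{diag}(s)A^\top,\qquad m=A\operatorname{diag}(\sqrt{1-s})\,V.$$

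Here $V$ has orthonormal rows supported on the respective fields. A row with $s_i=1$ is chosen arbitrarily, subject to these conditions. For trees, $G=I$ and $\Sigma$ is diagonal, so we take $A=I$.

By (A6), the pair $(A,s)$ lies in a compact set, independent of $D$, on which $A$ is invertible and all $s_i>0$. Partition this set into at most $D$ cells of vanishing diameter. The cells of probability below $D^{-2}$ have total probability $o(1)$. So on some cell of probability at least $D^{-2}$, the conditional success probability in Step 2 is at least $e^{-\delta_2/\alpha}-o(1)$.

Condition on that cell. Lemma 2 applies. Along a subsequence, $(A,s)$ tends to a constant and $(V\xi,\sigma)$ converges weakly to some $(U,\sigma)$. The added Gaussian noise is nondegenerate, so the success probability given $(V\xi,\sigma,A,s)$ is a bounded continuous function of these variables. Passing to the limit gives (a) and (b). ∎

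### 4. The replicated definition

BPZ consider $y$-tuples of configurations with mutual overlaps $\frac1K\sum_kw^a_k\cdot w^b_k=q$. They take $1/(Ny)$ times the logarithm of the fraction of tuples made entirely of solutions, for large $y$. We impose the overlaps within a window $\eta$, and let $y\to\infty$ and $\eta\to0$ after $N\to\infty$.

Let $\tilde W$ be the barycenter of such a tuple, with its rows normalized. By Cauchy–Schwarz, each replica satisfies

$$\frac1K\sum_k(w^a_k\cdot\tilde w_k)^2\ge\frac{(q-\eta)^2}{q+\eta+1/y}.$$

All replicas therefore lie in one set $\mathcal B(W^0,q')$, where $W^0$ is a net point and $q'\to q$ from below in the stated limit. The tuples of solutions have volume at most $(3/\eta)^N\big(e^{N\mathscr V(q')}\mathrm{Vol}\,\mathcal B(W^0,q')\big)^y$.

The set of all tuples has volume at least $(1-q)^{Ny/2}e^{-o(N)}$, as one sees by sampling from a fixed product of caps. So the replicated quantity is at most

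$$\mathscr V(q')+\frac12\ln\frac{1-q'}{1-q}+\frac{\ln(3/\eta)}y+o(1).$$

The upper bounds in Theorems 1, 3 and 4 therefore carry over.

## Appendix B: Proof of Theorem 1

We use the following result of Otto and Villani (2000). Let $\mu_t$ be the law of the diffusion $dZ=-\nabla\Psi(Z)\,dt+\sqrt2\,dB$, where $e^{-\Psi}$ is a Gaussian density. The speed of $\mu_t$ in the Wasserstein distance $W_2$ is at most the square root of $-\frac d{dt}\mathrm{KL}(\mu_t\|e^{-\Psi})$. Thus, for $0<t<t'$,

$$W_2(\mu_t,\mu_{t'})^2\le(t'-t)\big[\mathrm{KL}(\mu_t\|e^{-\Psi})-\mathrm{KL}(\mu_{t'}\|e^{-\Psi})\big]. \tag{B1}$$

**Lemma 4.** *Let $(U,\sigma)$ satisfy (A3). Let $\lambda_i>0$ and $b_i\ge1$ satisfy*

$$\frac1K\sum_i\lambda_i=1,\qquad\eta:=\frac1K\sum_i\ln b_i\le\frac{\min(\alpha,2)}{10}.$$

*Then the laws of $U$ given $\sigma=\pm1$ have a coupling $(U^+,U^-)$ with*

$$\mathbb P\Big(\sum_i\lambda_ib_i(U^+_i-U^-_i)^2\le\frac{C\Lambda}{4^\alpha-1}\Big)\ge\frac c{(1+\alpha)\Lambda}.$$

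*Proof.* Put $a_i=\lambda_ib_i$. Start the diffusion with invariant law $\mathcal N(0,\operatorname{diag}a)$ at $Z_0=(\sqrt{a_i}\,U_i)_i$. Then $Z_t$ has the law of $(\sqrt{a_i}\,X^s_i)_i$, with $s_i=1-e^{-2t/a_i}$.

Let $\mu_t^\pm$ be the law of $Z_t$ given $\sigma=\pm1$. Let $H(t)$ be the average of their relative entropies with respect to the invariant law. This function is continuous and nonincreasing for $t>0$.

For $b\ge1$, concavity gives $1-e^{-x/b}\ge(1-e^{-x})/b$. So (A3) yields

$$2\alpha H(t)\le h(t)+\eta,\qquad h(t)=-\frac1K\sum_i\ln\big(1-e^{-2t/\lambda_i}\big).$$

Since the $\lambda_i$ have mean one,

$$h(t)\le\ln\Big(1+\frac1{2t}\Big),\qquad\int_0^\infty h(t)\,dt=\frac{\pi^2}{12}.$$

The inequality follows from $e^x-1\ge x$ and Jensen's inequality.

Define $d(t,t')^2=\frac12\sum_\pm W_2(\mu_t^\pm,\mu_{t'}^\pm)^2$. The function $d$ satisfies the triangle inequality, and (B1) gives $d(t,t')^2\le(t'-t)(H(t)-H(t'))$. Also $d(0,t)\to0$ as $t\to0$, because (A3) implies finite second moments.

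For a time $t_*$ to be chosen, let $p$ be the minimal error probability in predicting $\sigma$ from $Z_{t_*}$. The mutual information of these two variables is at most $H(t_*)$. By Fano's inequality, the binary entropy of $p$ is at least $\ln2-H(t_*)$.

*Case $\alpha\ge2$.* Define $T$ by $1+1/(2T)=4^\alpha e^{-2}$, so that $T\le C4^{-\alpha}$. Put $H_*=\ln2-1/(2\alpha)$. Since $\eta\le1$,

$$H(t)\le H_*+\frac{\ln(T/t)}{2\alpha}\qquad(0<t\le T).$$

Let $t_*=\inf\{t>0:H(t)\le H_*\}\le T$. Then $H(t_*)\le H_*$, where we use lower semicontinuity if $t_*=0$. Hence $p\ge c/(\alpha\Lambda)$.

For $j\ge1$, the interval $[2^{-j}T,2^{1-j}T]\cap[0,t_*]$ has length at most $2^{-j}T$. On it, $H$ decreases by at most $j\ln2/(2\alpha)$, because $H\ge H_*$ there. Summing over $j$ gives $d(0,t_*)^2\le CT/\alpha$.

*Case $\alpha<2$.* Take $t_*=5/\alpha$. Then $H(t_*)\le1/10$, so $p\ge c$. Summing over the dyadic subintervals of $(0,1]$ gives $d(0,1)^2\le C/\alpha$.

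Cover $[1,t_*]$ by $n=\lceil\log_2t_*\rceil$ dyadic intervals. By Cauchy–Schwarz and the monotonicity of $H$,

$$d(1,t_*)^2\le n\sum_{j=0}^{n-1}2^jH(2^j)\le2n\int_0^{t_*}H(t)\,dt\le\frac n\alpha\Big(\frac{\pi^2}{12}+\eta t_*\Big)\le\frac{C\Lambda}\alpha.$$

In both cases,

$$p\ge\frac c{(1+\alpha)\Lambda},\qquad\frac{d(0,t_*)^2}p\le\frac{C\Lambda}{4^\alpha-1}.$$

A maximal coupling makes $Z^+_{t_*}=Z^-_{t_*}$ with probability $2p$. Glue to it optimal couplings of $\mu_0^\pm$ with $\mu_{t_*}^\pm$. The sum of the two squared displacements has mean $2d(0,t_*)^2$. By Markov's inequality, with probability at least $p$ the endpoints agree and this sum is at most $2d(0,t_*)^2/p$. On that event $|Z_0^+-Z_0^-|^2\le4d(0,t_*)^2/p$. ∎

*Proof of Theorem 1.* It suffices to show that the conclusion of Proposition 3 forces $\delta\ge e^{-C\Lambda(1+\Gamma)}$. This is clear if $\delta>\min(\alpha,2)/40$, so assume the opposite.

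Let $Q$ have the same eigenvectors as $\Sigma$, with each eigenvalue $x$ replaced by $\max(1,\theta/(2x))$. Then $Q\succeq I$ and $\Sigma^{-1}\preceq2Q/\theta$. Since $\ln(1/(2u))\le2\psi(u)$ for all $u>0$, part (b) gives $\ln\det Q\le4\delta K$.

Let $\lambda_i$ be the ordered eigenvalues of $G$, which have mean one. Write those of $G^{1/2}QG^{1/2}$ as $\lambda_ib_i$. Then $b_i\ge1$ and $\prod_ib_i=\det Q$. The numbers $1/s_i$ are the eigenvalues of $G^{1/2}\Sigma^{-1}G^{1/2}$. After relabeling the pairs $(\lambda_i,b_i)$, we obtain

$$\frac1{s_i}\le\frac{2\lambda_ib_i}{1-q}.$$

Apply Lemma 4. Given $U^+$ and $U^-$, the two laws of $X^s$ are Gaussians with the same covariance. On the event of the lemma, their Mahalanobis distance $R$ satisfies

$$R^2=\sum_i\frac{1-s_i}{s_i}(U_i^+-U_i^-)^2\le C\Lambda\Gamma.$$

Any test between two such Gaussians has average error at least $\Phi(-R/2)$. By part (a),

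$$\frac\delta\alpha\ge\mathbb P(f(AX^s)\ne\sigma)\ge\frac c{(1+\alpha)\Lambda}\,\Phi\big(-\sqrt{C\Lambda\Gamma}\big).$$

This gives the required bound on $\delta$. ∎

## Appendix C: Flat minima of the perceptron and of the parity machine

### 1. Margins give volume

The link between margins and WFM was developed by Baldassi et al. (2021). We need a quantitative form. It rests on Šidák's inequality (1967): for a centered Gaussian vector, the probability of an intersection of symmetric slabs is at least the product of their probabilities.

**Lemma 5.** *Consider a tree with sign hidden units. Fix $\eta\in(0,1/2]$, and put $r=(1-\eta)^2\sqrt{q/(1-q)}$. The following holds w.h.p. If a solution $\tilde W$ satisfies*

$$-\frac1D\sum_\mu\ln\big(1-2\Phi(-r|\tilde w_k\cdot\xi^\mu|)\big)\le\delta\le\frac{\eta^2}4\qquad\text{for all }k,$$

*then $\mathscr V(q)\ge-\delta-o(1)$.*

*Proof.* W.h.p., every pattern has norm at most $\sqrt D/(1-\eta)$ on every field. Let $g$ be standard Gaussian on the orthogonal complement of $\tilde w_k$ in field $k$. By Šidák's inequality, with probability at least $e^{-\delta D}$,

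$$|g\cdot\xi^\mu|<(1-\eta)\sqrt{\frac{Dq}{1-q}}\;|\tilde w_k\cdot\xi^\mu|\qquad\text{for all }\mu.$$

For large $D$, we have $\mathbb P(|g|<(1-\eta)\sqrt D)\le e^{-\eta^2D/3}$. So the uniform direction $u=g/|g|$ satisfies $\sqrt{1-q}\,|u\cdot\xi^\mu|<\sqrt q\,|\tilde w_k\cdot\xi^\mu|$ for all $\mu$, with probability at least $\frac12e^{-\delta D}$.

For such $u$ and every $t\ge\sqrt q$, the vector $t\tilde w_k+\sqrt{1-t^2}\,u$ gives the same signs as $\tilde w_k$. Solutions therefore fill a fraction at least $2^{-K}e^{-\delta N}$ of the product of caps. ∎

Below we use $-\ln(1-2\Phi(-x))\le2e^{-x^2/2}$ for $x\ge1$.

### 2. The perceptron

Let $K=1$ and $\alpha<1$, and let $\Xi$ be the $M\times D$ pattern matrix. The shortest vector $w$ with $w\cdot\xi^\mu=\sigma^\mu$ for all $\mu$ has squared norm $\sigma^\top(\Xi\Xi^\top)^{-1}\sigma$. This has the law of $M/\chi^2_{D-M+1}$ and tends to $\alpha/(1-\alpha)$. After normalization, all margins tend to $\sqrt{(1-\alpha)/\alpha}$.

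Lemma 5 then applies with

$$\delta=3\alpha\exp\Big[-\frac{(1-\eta)^4q(1-\alpha)}{2\alpha(1-q)}\Big],$$

provided this is at most $\eta^2/4$. Taking $\eta$ small and then $q$ close to one proves the second part of Theorem 3. Taking $\eta=1/2$ proves Theorem 2 for $\alpha\le1/2$.

### 3. The parity machine

Let $\alpha>1/2$, and put $\kappa=1/(20\alpha K)$, which is of order $2^{-\alpha}$. We first show that w.h.p. some solution has all its preactivations at least $\kappa$ in absolute value. A capacity close to $\log_2K$ was predicted by Barkai, Hansel and Kanter (1990).

Define $L>1$ by $Le^{-L^2/2}=\kappa e^{-\kappa^2/2}$, and let $\chi(x)=\mathbf 1\{\kappa\le|x|\le L\}$. For standard Gaussian $x$, this choice gives $\mathbb E[(x^2-1)\chi(x)]=0$ and $p:=\mathbb E\chi(x)\ge1-2\kappa$.

Let $Z$ be the volume of the solutions with $\chi(w_k\cdot\xi^\mu)=1$ for all $k,\mu$. Then $\mathbb EZ=(p^K/2)^M$. For standard Gaussians $x,x'$ with correlation $t$, put

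$$a(t)=p^{-2}\,\mathbb E[\chi(x)\chi(x')],\qquad b(t)=p^{-2}\,\mathbb E[\chi(x)\chi(x')\operatorname{sign}(xx')].$$

Then

$$\frac{\mathbb EZ^2}{(\mathbb EZ)^2}=\mathbb E\Big[\prod_ka(t_k)+\prod_kb(t_k)\Big]^M,$$

where the $t_k$ are independent, with density proportional to $(1-t^2)^{(D-3)/2}$.

The Hermite expansion of $\chi-p$ is even and starts at degree four. Hence $1\le a(t)\le1+3\kappa t^4$. The function $\chi\cdot\operatorname{sign}$ is odd, so $|b(t)|\le2|t|$. Comparison with $\mathbb E\operatorname{sign}(xx')=\frac2\pi\arcsin t$ also gives

$$|b(t)|\le\exp\Big(-\frac2\pi\arccos|t|+10\kappa\Big).$$

The second-moment ratio is thus at most $\mathbb Ee^{N\Psi(t)}$, where

$$\Psi(t)=\frac3{20K}\sum_kt_k^4+\alpha\ln\Big(1+\prod_k|b(t_k)|\Big).$$

The overlaps have rate function $J(t)=-\frac1{2K}\sum_k\ln(1-t_k^2)$. We claim that $\Psi(t)<J(t)$ for $t\ne0$, if $K_0$ is large enough. Put $\varphi=\sum_k\arccos|t_k|$.

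*Case $\varphi\le K/10$.* By Jensen's inequality, $J\ge\ln(K/\varphi)$. Also

$$\Psi\le\frac{13}{20}+\alpha\ln\big(1+e^{-2\varphi/\pi}\big).$$

We have

$$\varphi\big(1+e^{-2\varphi/\pi}\big)^\alpha\le C\,2^\alpha/\alpha+2\varphi. \tag{C1}$$

Indeed, for $\varphi\le1$ the left side is at most $\varphi2^\alpha e^{-c\alpha\varphi}$. For $\varphi\ge\frac\pi2\ln(2\alpha)$ it is at most $2\varphi$. In the remaining range it is at most $\frac\pi2\ln(2\alpha)\,(1.53)^\alpha$.

For large $K_0$, the right side of (C1) is at most $K/2$. Since $e^{13/20}<2$, the claim follows in this case.

*Case $\varphi>K/10$.* Let $\tau=\frac1K\sum_kt_k^2$, so that $J\ge\tau/2$. Use $|b(t)|\le2|t|$ for the two smallest $|t_k|$, and the exponential bound for the others. This gives $\prod_k|b(t_k)|\le C\tau e^{-K/16}$. For large $K_0$, uniformly in $\alpha>1/2$,

$$\Psi\le\Big(\frac3{20}+C\alpha e^{-K/16}\Big)\tau\le\frac\tau4.$$

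This proves the claim.

The function $\Psi$ is continuous, and $J$ is infinite on the boundary of $[-1,1]^K$. So the complement of any fixed neighborhood of zero contributes an exponentially small amount to $\mathbb Ee^{N\Psi}$. Near zero, $\Psi=O(|t|^3)$, because $K\ge3$. After rescaling $t$ by $\sqrt D$, dominated convergence gives $\mathbb EZ^2/(\mathbb EZ)^2\to1$. Hence $Z>0$ w.h.p.

It remains to count the small preactivations of such a solution. We use the relative deviation bound of Vapnik (1998). For a class of sets of VC dimension at most $v\le M$, with probability $1-O(e^{-v})$, every set $E$ in the class contains at most $2M\,\mathbb P(E)+Cv\ln(eM/v)$ of $M$ independent samples.

Slabs in $\mathbb R^D$ have VC dimension $O(D)$. Moreover $M\kappa\le D/20$ and $\ln(M/D)\le C(1+\alpha)$. So w.h.p., for every unit, every weight vector and every $j\ge1$, at most $CD(j+\alpha)$ preactivations have absolute value below $(j+1)\kappa$.

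Take $\eta=1/2$ in Lemma 5. For $q\ge1/2$ we have $r^2\kappa^2\ge c\Gamma$. When $\Gamma\ge C\Lambda$, the sum in that lemma is at most

$$C\sum_{j\ge1}(j+\alpha)e^{-j^2r^2\kappa^2/2}\le e^{-c\Gamma}\le\frac1{16}.$$

This proves Theorem 2. ∎

## Appendix D: The upper bound of Theorem 3

We use two known facts.

* **Gordon's comparison** (Gordon, 1988). Let $\Xi\in\mathbb R^{M\times D}$, $g\in\mathbb R^M$ and $h\in\mathbb R^D$ have independent standard Gaussian entries. For every closed $\mathcal U\subseteq\mathbb R^M$,
$$\mathbb P(\Xi v\in\mathcal U\text{ for some unit }v)\le2\,\mathbb P(\operatorname{dist}(g,\mathcal U)\le|h|).$$
This is the min–max inequality applied to $\min_{v,\,u\in\mathcal U}\max_{|\lambda|=1}\lambda\cdot(\Xi v-u)$. Stojnic (2023) uses the same comparison for trees.
* **Gaussian smoothing** (see Salman et al., 2019). For a Borel set $E$, the function $x\mapsto\Phi^{-1}(\mathbb P(x+g\in E))$ is 1-Lipschitz, unless it is identically infinite.

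Choose $\eta>0$ so that $3\eta<\alpha^{-1/2}$, $\eta<1$ and $(\alpha^{-1/2}+3\eta)^2/(1-\eta)<(1+\varepsilon)/\alpha$. Suppose the bound fails for some tree at overlap $q$. Apply Proposition 3 with

$$\delta=2\exp\Big[-\frac{1+\varepsilon}{2\alpha(1-q)}\Big].$$

Put $s_*=(1-\eta)(1-q)$ and $I=\{k:s_k<s_*\}$. For $k\in I$ we have $\psi(s_k/\theta)\ge\psi(1-\eta)$. For every $k$,

$$\ln\frac1{s_k}\le\ln\frac e{1-q}+\psi(s_k/\theta). \tag{D1}$$

Therefore, with a constant $C_\eta$ depending only on $\eta$,

$$H_I:=\frac1{2\alpha K}\sum_{k\in I}\ln\frac1{s_k}\le\frac{C_\eta\delta}\alpha\ln\frac e{1-q}.$$

This tends to zero as $q\to1$, uniformly over machines.

Let $P(x,u)$ be the probability that $f(X^s)=1$ when $X^s_I=x$ and $U_{I^c}=u$ are held fixed, so that only the noise outside $I$ is random. Let $S(x,u)$ be $\sqrt{s_*}\,\Phi^{-1}(P(x,u))$, clipped to $[-S_0,S_0]$ with $S_0=2\alpha^{-1/2}$. It is 1-Lipschitz in $u$.

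Return to finite $D$. For given weights $\hat V_I$ of the units in $I$, define

$$R=\max_{V_{I^c}}\sum_\mu\sigma^\mu S(\hat V_I\xi^\mu,V_{I^c}\xi^\mu),$$

where the maximum is over unit rows.

First let $\mathcal D\sim\nu^M$, with $\hat V_I$ fixed. Apply Gordon's comparison to the independent fields in $I^c$, one at a time. At the cost of a factor at most $2^K$ in probability, the preactivations of each unit $k\notin I$ may be replaced by an arbitrary point of the ball with center $g_k$ and radius $|h_k|$. By the Lipschitz property and Cauchy–Schwarz, the resulting maximum is at most

$$\sum_\mu\sigma^\mu S(\hat V_I\xi^\mu,g^\mu)+\sqrt M\Big(\sum_{k\notin I}|h_k|^2\Big)^{1/2},$$

where $g^\mu=(g_{k\mu})_{k\notin I}$. The two terms are independent. Hoeffding's lemma and Gaussian concentration give

$$\mathbb P\big(R\ge\sqrt{MN}+\eta M\big)\le2^K\exp\Big[-\frac{\eta^2M}{2(S_0^2+1)}\Big].$$

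Now take the actual law of $\mathcal D$, and let $\hat V_I$ be the noisy rows from the proof of Lemma 2. Use (A4), restricted to $I$, together with (A2). The same event then has probability at most $2(S_0^2+1)H_I/\eta^2+o(1)$.

Averaging over the noise in $\hat V_I$ makes $S$ a continuous function of $V\xi$, so we may pass to the limit. For $q$ close enough to one,

$$\mathbb E\big[\sigma S(X^s_I,U_{I^c})\big]\le\alpha^{-1/2}+2\eta.$$

Since $\sigma S\ge-S_0$, Markov's inequality shows that $\sigma S\le\alpha^{-1/2}+3\eta<S_0$ with probability at least $\eta/(2S_0)$. By Proposition 3(a),

$$\frac\delta\alpha\ge\frac\eta{2S_0}\,\Phi\Big(-\frac{\alpha^{-1/2}+3\eta}{\sqrt{(1-\eta)(1-q)}}\Big).$$

By the choice of $\eta$, this is false for all $q$ above a threshold that depends only on $\alpha$ and $\varepsilon$. ∎

## Appendix E: Proof of Theorem 4

Suppose the theorem fails. Then, for some fixed $\delta<\alpha\ln2$ and infinitely many $K$, Proposition 3 applies at an overlap $q\le q_0$. By (D1),

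$$\frac1K\sum_k\ln\frac1{s_k}\le L_0:=\ln\frac e{1-q_0}+2\delta.$$

We can generate $X^s$ from $X^{s/2}$ by independent Gaussian noising steps, with squared correlations $(1-s_k)/(1-s_k/2)\le1-s_k/2$. Let $\phi(x)$ be the mean of $f(X^s)$ given $X^{s/2}=x$.

Let $\mathcal S$ be a random set with $\mathbb P(\mathcal S=S)=\hat F_K(S)^2$. A Gaussian noising step contracts the $L^2$ norm of centered functions by at least its correlation. So, for a standard Gaussian vector $g$,

$$\mathbb E\,\phi(g)^2\le\mathbb E\prod_{k\in\mathcal S}(1-s_k/2).$$

Fix $\tau\in(0,1)$ and put $I=\{k:s_k<\tau\}$. Then $|I|/K\le L_0/\ln(1/\tau)$. By transitivity, a uniform element of a nonempty $\mathcal S$ is uniform on $\{1,\dots,K\}$, an observation also used by Galicza and Pete (2020). Thus $\mathbb P(|\mathcal S\cap I|>|\mathcal S|/2)\le2|I|/K$, and

$$\mathbb E\,\phi(g)^2\le\frac{2L_0}{\ln(1/\tau)}+\mathbb E(1-\tau/2)^{|\mathcal S|/2}.$$

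Let $K\to\infty$ using (3), and then let $\tau\to0$. This shows that $\phi(g)\to0$ in probability.

By (A3), the relative entropy of $X^{s/2}$ with respect to $g$ is at most $(L_0+\ln2)/(2\alpha)$, uniformly in $K$. By (A2), $\phi(X^{s/2})\to0$ in probability as well. Consequently

$$\mathbb P(f(X^s)=\sigma)=\tfrac12+\tfrac12\mathbb E\big[\sigma\phi(X^{s/2})\big]\longrightarrow\tfrac12.$$

This contradicts Proposition 3(a), since $e^{-\delta/\alpha}>1/2$. ∎
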